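# Inferring rankings under constrained sensing and constrained time

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagabathula and Shah gave two algorithms for inferring popular rankings of $n$ candidates from first order marginals. A subset-sum procedure recovers $O(n)$ random rankings, and a maximum weight matching recovers the mode. We show that, on data of limited precision, both are essentially optimal among efficient algorithms, although neither is optimal statistically. For $K=n^{1+\varepsilon}$ random rankings, an efficient method that recovers even one percent of one percent of them would solve worst-case lattice problems in quantum polynomial time. This holds even when the data determine every ranking exactly. If random subset sum is exponentially hard, then at the statistically optimal precision polynomial time suffices precisely when $K=O(n)$. For the mode, we locate the computational threshold at popularity $1/\sqrt{nK}$, up to a logarithmic factor, and matching attains it. Finally, it is hard to find any sparse model that fits the data, whether or not it is the true one.

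## 1 Introduction

We study how much an efficient algorithm can learn about a distribution over rankings from the table that records how often each candidate takes each position. The question was posed in [1], which recovers a linear number of random rankings and argues on information theoretic grounds that linear is the limit. That limit does not hold for precise data: the journal version [2] already recovers nearly $n\ln n$ rankings. However, the algorithm of both papers solves a subset-sum problem for every entry of the table. This leaves open whether the extra information can be extracted efficiently.

**A motivating example.** Suppose an electorate consists of $K$ blocs, each with its own ranking, and the exact table of counts is published. Each entry is the sum of about $K/n$ bloc sizes. When $K/n$ is bounded, one can try all short sums and separate the blocs. When one bloc is much larger than the fluctuation of an entry, its ranking stands out in the leading digits. In the remaining cases, the trailing digits may still determine everything. We show that no efficient algorithm can use them for this purpose, under hardness assumptions from cryptography.

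**Organization.** Section 2 gives the model, earlier work and our main tool. Section 3 states the results, and Sections 4 to 8 prove them.

## 2 Background and preliminaries

**Setup.** Logarithms are to base 2, and $n$ is always sufficiently large. For $\sigma\in S_n$ let $P^\sigma_{ij}=\mathbb 1_{\{\sigma(j)=i\}}$. The nonzero entries are the *edges* of $\sigma$.

We use the random model of [1] with weights of finite precision, as in the converse theorem of [2]. Let $T=2^b$. Draw $\sigma_1,\dots,\sigma_K$ uniformly from $S_n$ and $p_1,\dots,p_K$ uniformly from $\{T,\dots,2T-1\}$, all independently. The observation is

$$Q=\sum_{k=1}^K p_kP^{\sigma_k}. \tag{1}$$

Put $s=K/n\ge1$. To study the mode, we add an independent uniform ranking $\sigma_0$ of weight $p_0=\lambda T$, where $\lambda\ge2$ is a known integer:

$$Q=\lambda T\,P^{\sigma_0}+\sum_{k=1}^K p_kP^{\sigma_k}. \tag{2}$$

All parameters are efficiently computable functions of $n$. The *superlinear regime* means that, for fixed $\varepsilon\in(0,1)$ and $\beta\in(1,2)$,

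$$K=\lceil n^{1+\varepsilon}\rceil,\qquad \log n\le b\le s^\beta .$$

**Problem statement.** Fix $\delta\in(0,1/2)$. An algorithm *weakly recovers* the support if it outputs a list of at most $2^n$ permutations such that at least $\delta K$ of the $\sigma_k$ each share at least $\delta n$ edges with some member of the list.

A uniform permutation shares at least $m$ edges with a fixed one with probability at most

$$\binom nm\frac{(n-m)!}{n!}=\frac1{m!}. \tag{3}$$

### 2.1 Relation to earlier work on rankings

The algorithm of [1, 2] needs two properties. Property P1 says that the weights have distinct subset sums. Property P2 says that each ranking has an edge of its own. The converse in [2] is an entropy bound and does not involve running time. For the mode, [1] proves that matching succeeds when one ranking has a majority. Approximate sparse fits are studied in [3].

Finding the sparsest exact fit is NP-hard in the worst case [4, 5], which says nothing about random instances. Lower bounds against low-degree polynomials are known for other models with a hidden permutation [6]. We know of no earlier computational lower bound for (1) or (2).

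### 2.2 Relation to lattice problems

GapSVP is the problem of approximating the length of the shortest nonzero vector of a given $d$-dimensional lattice. Our main assumption concerns the worst case.

**Assumption 1.** *For no $\theta<1$ can GapSVP be solved within a factor $2^{d^\theta}$ in quantum polynomial time.*

We use it through the hardness of learning with errors. The following form combines Regev's theorem [7], its decision version for every modulus [8], and the reduction to short secrets [9].

**Fact 1.** *Let $q=q(d)$ be a power of two with $d^2\le q\le2^d$. Let $A$ be uniform in $\mathbb Z_q^{d\times d}$. Let $x,e\in\mathbb Z^d$ have independent $N(0,d)$ coordinates, rounded to integers. Suppose a polynomial time test distinguishes $(A,Ax+e\bmod q)$ from uniform with advantage $d^{-O(1)}$ for all large $d$. Then GapSVP can be solved within a factor $q\cdot\mathrm{poly}(d)$ in quantum polynomial time.*

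Only Theorem 2(b) uses the next assumption. It is the exponential form of the subset-sum assumption of Impagliazzo and Naor [10].

**Assumption 2.** *For every $C$ there is $c>0$ such that the following holds for large $r$ and $b\le Cr\log r$. For uniform $g\in\mathbb Z_{2^b}^r$ and $x\in\{0,1\}^r$, no circuit of size $2^{cr}$ distinguishes $(g,\langle g,x\rangle\bmod 2^b)$ from uniform with advantage $2^{-cr}$.*

One cannot simply plant a hard subset-sum instance in an entry of $Q$, because that entry is determined by the others. Instead we replace the weights by weights that look uniform but make $Q$ lose the rankings.

This kind of "lossy mode" argument comes from cryptography [11, 12, 13]. Reading a vector modulo $q$ as the digits of one integer appears in [14]. Worst-case lattice assumptions have also been applied to Gaussian mixtures [15] and average-case $k$-SUM [16].

A *progression* is a set $G=\{\sum_i w_ig_i: w_i\in\mathbb Z,\ |w_i|\le B_i\}$, with integer generators $g_i$ and integer bounds $B_i\ge1$. Its *capacity* is $h=\sum_i\log(11sB_i)$.

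**Lemma 1.** *If $G$ has capacity $h$, at most $2^{n^2h}$ matrices are sums of at most $K$ terms $pP^\sigma$ with $p\in G$ and $\sigma\in S_n$.*

*Proof.* Such a matrix equals $\sum_i g_iY_i$, where every column of $Y_i$ is an integer vector of $\ell_1$ norm at most $KB_i$. The number of these vectors is at most
$$2^n\binom{KB_i+n}{n}\le\bigl(2e(1+sB_i)\bigr)^n\le(11sB_i)^n.$$
Multiply over the $n$ columns and over $i$. $\square$

**Proposition 1.** *In the superlinear regime, let $d=\lfloor cs\rfloor$ or $d=\lfloor cs/\log n\rfloor$, with $c\in(0,1]$ fixed. There are a random matrix $A$ and integers $z_1,\dots,z_K\in[0,T)$, i.i.d. given $A$, with these properties.*

1. *A progression $G(A)$ of capacity at most $20d\log n$ contains every possible value of $T+z_k$ and of $2T-z_k$.*
2. *Suppose a polynomial time test distinguishes $(z_k)$ from a uniform sequence with constant advantage for all large $n$. Then GapSVP can be solved within $\mathrm{poly}(d)\,2^{b/d}$ in quantum polynomial time, and Assumption 1 fails.*

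We call $(z_k)$ the *structured* sequence.

*Proof.* Let $q$ be the least power of two that is at least $\max(d^2,2^{b/d})$. Then $T$ divides $q^d$. Draw $A$, with entries in $[0,q)$, and independent pairs $(x_k,e_k)$ as in Fact 1. Replace a pair by zero if some coordinate exceeds $d$ in absolute value, which has probability $e^{-\Omega(d)}$. Write

$$y_k=Ax_k+e_k-qu_k\in[0,q)^d\quad(u_k\in\mathbb Z^d),\qquad z_k=\Big(\sum_{i=1}^d q^{i-1}y_{k,i}\Big)\bmod T .$$

All $3d$ coordinates of $w_k=(x_k,e_k,u_k)$ are at most $d^2$ in absolute value. The sum defining $z_k$ is an integer linear form in $w_k$ that depends only on $A$. Reduce its coefficients modulo $T$ to get $g\in[0,T)^{3d}$. Then $z_k=\langle w_k,g\rangle-a_kT$ for an integer $a_k$ with $|a_k|\le3d^3$.

Take the generators $g$ and $T$, with all bounds equal to $5d^3$. Since $d\le s\le n$, the capacity is at most $(3d+1)\log(55n^4)\le20d\log n$. This proves (1).

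Uniform vectors $y_k$ give uniform numbers $z_k$. Replace the $y_k$ by uniform vectors one at a time. Given $A$, all the other vectors can be simulated, so a test as in (2) yields a test as in Fact 1 with advantage $\Omega(1/K)$. Finally, $n$ is polynomial in $d$, the dimension $d$ takes every large integer value, and $b/d\le d^{\beta-1+o(1)}$. $\square$

## 3 Main results

**Recovery of the support.** Beyond linear sparsity, almost nothing about the support can be recovered efficiently.

**Theorem 1.** *Under Assumption 1, in the superlinear regime, no polynomial time algorithm weakly recovers the support of (1) with probability $\delta$ for all large $n$. This holds even if the algorithm is given the weights. If $b=O(s\log n)$, it suffices to assume that GapSVP is hard within polynomial factors.*

The exponential assumption locates the threshold exactly and nearly determines the running time.

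**Theorem 2.** *Consider (1).*

*(a) Let $s\le\frac14\ln n$ and $b\ge25(s/\delta)\log n$. An algorithm running in time $n^{O(s/\delta)}\mathrm{poly}(b)$ finds, with probability $1-o(1)$, every weight and at least $(1-\delta)n$ edges of every ranking.*

*(b) Under Assumption 2, for every $C$ there is $c>0$ such that, when $s\le n$ and $b\le Cs\log n$, weak recovery with probability $\delta$ takes time at least $n^{cs/\log(2s)-O(1)}$.*

Thus, at precision $b=\lceil25(s/\delta)\log n\rceil$, polynomial time gives almost everything if $K=O(n)$ and almost nothing if $K/n\to\infty$.

**Recovery of the mode.** For $\lambda=O(K)$, the ranking $\sigma_0$ in (2) has popularity $\Theta(\lambda/K)$. The value $\lambda=\sqrt s$ therefore corresponds to popularity of order $1/\sqrt{nK}$.

**Theorem 3.** *Consider (2) in the superlinear regime.*

*(a) If $\lambda\ge10\sqrt{s\log n}$, the maximum weight matching of $Q$ is $\sigma_0$ with probability $1-o(1)$.*

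*(b) Let $\lambda=o(\sqrt{s/\log n})$. Under Assumption 1, no polynomial time algorithm outputs a permutation sharing $\delta n$ edges with $\sigma_0$ with probability $\delta$ for all large $n$. If $b=O(s\log n)$, hardness within polynomial factors again suffices.*

**Finding any sparse fit.** One might give up on the true rankings and accept any short explanation of the data.

**Theorem 4.** *Consider (1) in the superlinear regime, and let $K'$ be an integer with*

$$K\le K'\le\min\left\{\frac{n^2}{25},\ \sqrt{\frac{nKb}{44\log n}}\right\}.$$

*Under Assumption 1, no polynomial time algorithm finds at most $K'$ permutation matrices whose linear span contains $Q$, with probability $\delta$ for all large $n$.*

For example, take $\varepsilon>2/3$ and $b=\lfloor n^{4/3}\rfloor$. A fit with $\lceil n^{1+\varepsilon}\rceil$ rankings exists, but one with $n^2/25$ cannot be found. Birkhoff's classical procedure uses at most $n^2$ rankings, so it is optimal up to a constant among efficient algorithms on these random inputs.

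**Identifiability.** The last result confirms that the obstacle in Theorems 1 and 3 is computation.

**Theorem 5.** *Let $\log^2n\le s\le n^{1/7}$ and $17s\log n\le b\le s^2$. In both (1) and (2), exhaustive search recovers all rankings and weights exactly with probability $1-o(1)$.*

The order $s\log n$ is also necessary, by Lemma 2 below. So for small $\varepsilon$, about $s\log n$ bits of precision determine the distribution, while $s^{1.99}$ bits do not suffice for an efficient algorithm.

## 4 Theorem 1: Proof

**Lemma 2.** *Fix the weights. Suppose the input of an algorithm takes at most $2^{\delta^2Kn\log n/4}$ values as the rankings vary. Then the algorithm weakly recovers the support with probability at most $2^{-K}$, whatever its running time.*

*Proof.* Fix the algorithm's coins, so that each input value determines a list. By (3), a fixed list achieves weak recovery with probability at most
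$$2^K\left(\frac{2^n}{\lceil\delta n\rceil!}\right)^{\delta K}\le2^{-\delta^2Kn\log n/2}.$$
Take a union bound over the possible lists. $\square$

By Lemma 1, the hypothesis holds whenever the weights lie in a progression of capacity at most $\delta^2s\log n/4$. All weights lie in the progression with generator 1 and bound $2T$. Hence weak recovery requires $b=\Omega(s\log n)$ unconditionally.

Now suppose an algorithm contradicts Theorem 1, and take $d=\lfloor\delta^2s/100\rfloor$.

---

**Test**, on input $z_1,\dots,z_K$:

1. Set $p_k=T+z_k$, and draw independent uniform rankings $\sigma_k$.
2. Run the algorithm on the weights and on $Q=\sum_kp_kP^{\sigma_k}$.
3. Accept if it weakly recovers the support.

---

The test knows the rankings, so it runs in polynomial time. On a uniform sequence it simulates (1) exactly and accepts with probability at least $\delta$.

On the structured sequence, condition on $A$ and the weights. The rankings remain independent and uniform, and the weights lie in a progression of capacity at most $\delta^2s\log n/5$. By Lemma 2, the test accepts with probability at most $2^{-K}$.

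Proposition 1 completes the proof. When $b=O(s\log n)$, the factor $2^{b/d}$ is polynomial in $d$. $\square$

**Real weights.** Theorem 1 also holds in the original model of [1], with weights uniform on $[1,2]$, normalized, and the marginals truncated to $b$ binary places. The test appends uniform fractional parts to the $p_k$, sampled to polynomially many digits. Condition on these extended weights, and let $W\ge KT$ be their total. The normalized marginal lies in $[Q_{ij}/W,\ Q_{ij}/W+2^{-b}]$, so its truncation has at most two values given $Q_{ij}$. The number of inputs grows by at most $2^{n^2}$, and Lemma 2 still applies.

**Other questions.** Theorem 1 also holds if $Q$ is replaced by the weighted counts for any $n^2$ efficiently computable yes/no questions about a ranking, even adaptively chosen ones. Pairwise comparisons are an example. With structured weights, each answer has at most $\prod_i(2KB_i+1)\le n^{24d}$ possible values. So the proof of Lemma 2 applies to the sequence of answers.

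## 5 Theorem 2: Proof and Algorithm

Part (a) uses the algorithm of [1] with its subset search cut off. Put $L=\lceil2s/\delta\rceil$.

---

**Algorithm:**

1. Take as weights the distinct entries of $Q$ that lie in $[T,2T)$.
2. For each entry smaller than $2LT$, find a set of fewer than $2L$ weights with that sum. Assign the edge to the corresponding rankings.
3. Complete each partial ranking arbitrarily.

---

Three events hold with probability $1-o(1)$.

First, P2 holds. Fix $\sigma_k$ and reveal the first $\lfloor n/2\rfloor$ columns of the other rankings in order. In each column, the edge of $\sigma_k$ is unshared with conditional probability at least $(1-2/n)^K\ge e^{-3s}\ge n^{-3/4}$. So P2 fails with probability at most $K\exp(-n^{1/4}/3)$.

Second, sets of at most $2L$ indices have distinct weight sums. This fails with probability at most $(K+1)^{4L}/T\le n^{24s/\delta}/T=o(1)$.

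Third, the overlaps of each ranking with the others total at most $2K$. The number $X$ of edges shared with one other ranking satisfies
$$\mathbb E e^X=\sum_j(e-1)^j\,\mathbb E\binom Xj\le e^{e-1}.$$
So this event fails with probability at most $Ke^{(e-3)K}$.

An entry lies in $[T,2T)$ exactly when it has one summand, so Step 1 finds precisely the weights. An entry below $2LT$ has fewer than $2L$ summands, so Step 2 decodes it correctly. Every other edge of $\sigma_k$ is shared with at least $L$ other rankings. There are at most $2K/L\le\delta n$ such edges. The search takes time $K^{O(L)}\mathrm{poly}(n,b)$, which proves (a).

For (b), put
$$r=\left\lfloor\frac{\delta^2s\log n}{8\log(11s)}\right\rfloor.$$
Let $z_k=\langle g,x_k\rangle\bmod T$, with one uniform $g\in\{0,\dots,T-1\}^r$ and independent uniform $x_k\in\{0,1\}^r$. The numbers $T+z_k$ lie in the progression with generators $g_1,\dots,g_r,T$ and bounds $1,\dots,1,r$. Its capacity is
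$$r\log(11s)+\log(11sr)\le\delta^2s\log n/4.$$

Suppose weak recovery takes time $\tau$. The test of Section 4 distinguishes $(z_k)$ from uniform with advantage at least $\delta/2$. Replacing one $z_k$ at a time gives a circuit of size $(\tau n)^{O(1)}$ with advantage at least $\delta/(2K)$ on a single subset sum.

Since $r=\Omega(s)$ and $r\to\infty$, we have $b=O(r\log r)$. Assumption 2 forces either the circuit size or $2K/\delta$ to be $2^{\Omega(r)}$. In both cases $(\tau n)^{O(1)}\ge2^{\Omega(r)}$, which is the claim. $\square$

## 6 Theorem 3: Proof and Algorithm

**The matching.** Remove the term of $\sigma_0$ from (2). Each entry, divided by $T$, is a sum of independent variables in $[0,2]$ with total variance at most $4s$. By Bernstein's inequality, with probability $1-o(1)$ all entries differ from their common mean by less than $5T\sqrt{s\log n}$. Once the term of $\sigma_0$ is restored, its edge is the strict maximum of every column. This proves (a).

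Part (b) needs a new argument. Counting shows that most rankings are lost, but it does not apply to one exceptionally heavy ranking. We will split that ranking's weight into pieces and hide each piece in a separate group of ordinary rankings. A sign symmetry allows a piece to be far heavier than an ordinary weight without revealing more.

For an integer $v$ and $\xi\in\{\pm1\}^d$, let $(v,\xi)\otimes P^\sigma$ denote the tuple of matrices $(vP^\sigma,\xi_1P^\sigma,\dots,\xi_dP^\sigma)$.

**Lemma 3.** *Let $\nu$ be a distribution on a progression of capacity at most $20d\log n$, and let $N<K$. Let $Y$ be a sum of $N$ independent terms $(v_k,\xi_k)\otimes P^{\sigma_k}$, where $v_k\sim\nu$, both $\xi_k$ and $\sigma_k$ are uniform, and the three are independent. For an independent uniform $\sigma$, the mutual information*
$$\iota(v)=I\bigl(\sigma;\ Y+(v,\xi)\otimes P^\sigma\bigr)$$
*does not depend on the fixed vector $\xi$. Moreover,*
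$$\mathbb E_{v\sim\nu}\,\iota(v)\le\frac{22n^2d\log n}{N+1}.$$

*Proof.* Negating one of the last $d$ matrices is a bijection that preserves the law of $Y$ and flips one sign of $\xi$. This proves the first claim.

Let $Y'$ be a sum of $N+1$ such terms, built from triples $X_k=(v_k,\xi_k,\sigma_k)$. Applying Lemma 1 to each of its matrices gives
$$H(Y')\le n^2\bigl(20d\log n+d\log(11s)\bigr)\le22n^2d\log n.$$
Independence gives $\sum_kI(X_k;Y')\le H(Y')$. Each term of this sum is at least $I(\sigma_k;Y'\mid v_k,\xi_k)=\mathbb E_\nu\,\iota(v)$. $\square$

**The test.** Suppose an algorithm contradicts (b). Take $d=\lfloor\delta^2s/2000\rfloor$. Let $M$ be the least power of two that is at least $16\sqrt{d\log n}$. Then $U=T/M$ is an integer and $3M\le2d$.

On input $(z_k)$, let $y_k=\pm z_k\bmod T$, with independent fair signs. Call $k$ *central* if $T/4\le y_k\le3T/4$. Reject if fewer than $K/3$ indices are central. Otherwise draw independent uniform $\xi_k\in\{\pm1\}^d$ and set
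$$p_k=T+\Big(\big(y_k+U\textstyle\sum_i\xi_{k,i}\big)\bmod T\Big).$$
Draw $\sigma_0,\dots,\sigma_K$, form (2), and run the algorithm. Accept if its output shares $\delta n$ edges with $\sigma_0$.

On a uniform input, the formula gives independent uniform weights, and early rejection has probability $o(1)$. So the test accepts with probability at least $\delta-o(1)$.

**The structured input.** Condition on $A$ and on a set of at least $K/3$ central indices. For central $k$, the numbers $v_k=T+y_k$ are i.i.d. Their law $\nu$ is supported on $G(A)$ and is invariant under $v\mapsto3T-v$.

By Hoeffding's inequality, $|\sum_i\xi_{k,i}|<M/4$ for all $k$, except with probability at most $2Kn^{-8}$. At a cost of $o(1)$ in the acceptance probability, we may therefore replace each central weight by $\Lambda(v_k,\xi_k)$, where
$$\Lambda(v,\xi)=v+U\sum_i\xi_i.$$

Put $m=\lceil\lambda M/(2d)\rceil$ and $N=\lfloor K/(6m)\rfloor$. Choose $2m$ disjoint groups of $N$ central indices, with sums $Y_1,\dots,Y_{2m}$ as in Lemma 3. By the symmetry of $\nu$, some $v$ satisfies
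$$\iota(v)+\iota(3T-v)\le\frac{44n^2d\log n}{N+1}.$$
Set $v^{(j)}=v$ for $j\le m$ and $v^{(j)}=3T-v$ for $j>m$.

The integer $(\lambda-3m)M$ is even and has absolute value at most $2md$. It is therefore the sum of all coordinates of some $\xi^{(1)},\dots,\xi^{(2m)}\in\{\pm1\}^d$. With this choice,
$$\sum_j\Lambda(v^{(j)},\xi^{(j)})=3mT+(\lambda-3m)T=\lambda T. \tag{4}$$

Define $Z_j=Y_j+(v^{(j)},\xi^{(j)})\otimes P^{\sigma_0}$, and apply $\Lambda$ entrywise. By (4), $Q$ equals $\sum_j\Lambda(Z_j)$ plus the independent contribution of the rankings outside the groups. The $Z_j$ are independent given $\sigma_0$, so
$$I(\sigma_0;Q)\le\sum_jI(\sigma_0;Z_j)\le\frac{44mn^2d\log n}{N+1}\le\frac{264m^2d}{s}\,n\log n .$$
Since $M\le32\sqrt{d\log n}$, we have $m^2d\le2d+512\lambda^2\log n=2d+o(s)$. Hence
$$I(\sigma_0;Q)\le\bigl(0.264\,\delta^2+o(1)\bigr)n\log n.$$

Let $\gamma$ be the success probability. Fano's inequality and (3) give $\gamma\log(\lceil\delta n\rceil!)\le I(\sigma_0;Q)+1$. Thus $\gamma\le0.264\,\delta+o(1)$. The test has constant advantage, and Proposition 1 completes the proof. $\square$

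## 7 Theorem 4: Proof

We show that with uniform weights every sparse fit reveals much about the true rankings, while with structured weights no algorithm can reveal that much.

Put $t=\lceil10K'/n\rceil$, so that $10\le t\le11K'/n\le n/2$. Among the first $n/2$ columns, choose $\lfloor n/(2t)\rfloor\ge n/(4t)$ disjoint blocks of $t$ columns.

Fix a block and a list of at most $K'$ permutations. Let $V$ and $V'$ be the spans of the restrictions to that block of the true matrices and of the listed matrices. The *defect* is $\dim(V+V')-\dim V'$. Call the list *informative* if its defect is at most $K/2$ in every block.

Suppose an algorithm contradicts Theorem 4. Use the test of Section 4 with $d=\lfloor s/(640\log n)\rfloor$, but accept when the output is informative. Gaussian elimination checks this in polynomial time.

**Uniform weights.** Fix the rankings, a block, and a space $V'$ of defect $j$. Some $j$ true restrictions are linearly independent modulo $V'$. Given the other weights, at most one choice of their $j$ weights puts the restriction of $Q$ in $V'$. This event therefore has probability at most $T^{-j}$.

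There are at most $n^{tK'}$ choices of $V'$ per block, and
$$tK'\log n\le 11K'^2\log n/n\le Kb/4.$$
So, except with probability $n2^{-Kb/4}$, every list whose span contains $Q$ is informative. The test accepts with probability at least $\delta-o(1)$.

**Structured weights.** A subspace of $\mathbb R^{n\times t}$ of dimension $D$ projects injectively onto some $D$ coordinates. Suppose $D_j$ of these lie in column $j$. Then the subspace contains at most
$$\prod_j(1+D_j)\le(1+D/t)^t \tag{5}$$
restrictions of permutation matrices.

Fix a list, and reveal the true rankings block by block. If a block has defect at most $K/2$, then $V'$ and some $\lfloor K/2\rfloor$ true restrictions span a space containing all the true restrictions. This space has dimension at most $2K'$.

Fix these $\lfloor K/2\rfloor$ indices, for which there are at most $2^K$ choices. Condition on their restrictions and on all earlier blocks. The remaining restrictions are independent, and each takes any given value with probability at most $(2/n)^t$. By (5), each lies in the space with probability at most
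$$(1+n/5)^t(2/n)^t\le2^{-t}.$$
So the block has defect at most $K/2$ with conditional probability at most $2^{K-tK/2}\le2^{-tK/4}$. Multiplying over blocks, the fixed list is informative with probability at most $2^{-nK/16}$.

Now fix $A$, the weights and the algorithm's coins. By Lemma 1, the algorithm has at most $2^{20n^2d\log n}\le2^{nK/32}$ possible outputs. So the test accepts with probability at most $2^{-nK/32}$. Proposition 1 completes the proof. $\square$

## 8 Theorem 5: Proof and Algorithm

We treat both models together. Indices range over $\{1,\dots,K\}$ in (1) and over $\{0,\dots,K\}$ in (2). A *configuration* assigns a ranking and an integer weight to each index. The weights lie in $[T,2T)$, except that index 0 has weight $\lambda T$. Call a configuration *regular* if:

- **(i)** every edge lies in at most $2s$ rankings;
- **(ii)** any two rankings share at most $\log n$ edges;
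- **(iii)** no nonzero integer vector $c$ with $\|c\|_1\le8s$ is orthogonal to the weight vector.

The algorithm searches for a regular configuration with marginals $Q$.

The true configuration is regular with probability $1-o(1)$. Condition (i) follows from the Chernoff bound, and (ii) follows from (3). Condition (iii) fails with probability at most $(2K+3)^{8s}/T\le n^{-s}$. It remains to prove uniqueness up to relabeling.

**Step 1: a uniform estimate.** Condition on the true weights $p$, and write $p(R)=\sum_{k\in R}p_k$. Let $R_e$ be the set of indices of true rankings through the edge $e$. Its law $\mu$ includes each index independently with probability $1/n$.

For a fixed family $F$ of index sets, count the edges with $R_e\in F$. A transposition in one ranking changes this count by at most 4. Revealing the values $\sigma_k(j)$ one at a time therefore gives a martingale with at most $2Kn$ increments, each bounded by 4. With $\eta=8s\sqrt{b/n}$, Azuma's inequality gives
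$$\Pr\Big[\big|n^{-2}\#\{e:R_e\in F\}-\mu(F)\big|>\eta\Big]\le2e^{-Kb}. \tag{6}$$
Our hypotheses imply $\eta K\le8n^{13/14}$.

For a candidate weight vector $p'$ satisfying (iii), let $F$ consist of the sets $R$ such that $p(R)=p'(R')$ for some $R'$ with $|R'|\le2s$. This $R'$ is unique; call it $\phi(R)$. Let $F_i=\{R\in F:i\in\phi(R)\}$.

There are at most $2^{Kb}$ candidates $p'$. So with probability $1-o(1)$, the deviation in (6) is at most $\eta$ for all these families at once.

Assume this event, and take any regular configuration with marginals $Q$. Denote its weights by $p'$ and its index sets by $R'_e$. Then $R_e\in F$ and $\phi(R_e)=R'_e$ for every $e$. Consequently,
$$\mu(F)\ge1-\eta,\qquad\mu(F_i)\le1/n+\eta\quad\text{for all }i. \tag{7}$$

**Step 2: almost all weights agree.** Call $k\ge1$ *good* if $\mu(R\notin F\mid k\in R)\le1/4$. By (7) and the Chernoff bound for $|R|$,
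$$\sum_k\mu(R\notin F\mid k\in R)=n\,\mathbb E_\mu\bigl[|R|\,\mathbb 1_{\{R\notin F\}}\bigr]\le2\eta K+1.$$
So all but $O(n^{13/14})$ indices are good.

Let $k$ be good, and draw $R$ from $\mu$ conditioned on $k\notin R$. With probability at least $1/2$, both $R$ and $R\cup\{k\}$ belong to $F$. For each such $R$,
$$p_k=\langle c,p'\rangle,\qquad c=\mathbb 1_{\phi(R\cup\{k\})}-\mathbb 1_{\phi(R)}.$$
Since $\|c\|_1\le4s$, condition (iii) shows that $c$ is the same for all these $R$.

If some $c_i=-1$, then $\mu(F_i)\ge\frac12(1-1/n)$, contrary to (7). So $p_k$ is a sum of weights from $p'$. All weights are at least $T$ and $p_k<2T$, so this sum has one term.

**Step 3: all weights agree.** Let $B$ be the set of indices $i$ for which $p'_i$ is not a true weight. The weights in each configuration are distinct by (iii), so Step 2 gives $|B|=O(n^{13/14})$. Relabel so that $p'_l=p_l$ for $l\notin B$.

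Suppose $i\in B$. By (ii), the $i$th candidate ranking has at least $n-|B|\log n\ge n/2$ edges $e$ with $R'_e\cap B=\{i\}$. For each of them,
$$p'_i=\langle c,p\rangle,\qquad c=\mathbb 1_{R_e}-\mathbb 1_{R'_e\setminus\{i\}}.$$
By (iii) for $p$, the vector $c$ is the same for all these edges.

If some $c_l=-1$, candidate rankings $l$ and $i$ share all these edges, contrary to (ii). So $p'_i$ is a sum of true weights, and hence equals one of them. This contradicts $i\in B$.

Therefore $p'=p$. Condition (iii) now gives $R'_e=R_e$ for every $e$, so the rankings agree as well. $\square$

## 9 Conclusion

At the statistically optimal precision, and under the stated assumptions, linear sparsity is the boundary of efficient recovery from first order marginals. For superlinear sparsity, maximum weight matching finds the mode at the lowest popularity available to any efficient method, up to a logarithmic factor. Beyond these thresholds the data can determine the whole distribution while hiding it from every efficient algorithm. With somewhat more precision, even an incorrect sparse explanation cannot be found.

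**Next Steps.** The lower bounds are conditional, and they stop short of $b=(K/n)^2$ bits. In particular, they do not reach the roughly $K$ bits that the full property P1 requires. Some limit on precision should be expected, since lattice reduction solves random subset sums with $K$ items at order $K^2$ bits [17]. The range between $(K/n)^2$ and $K^2$ is not settled here. Our running times are measured in $n$ and $b$, and we do not rule out time polynomial in $2^b$. We also leave open the logarithmic gap in Theorem 3.
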